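\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Nearly Tight $\ell_\infty$-Stability Bounds for User-Level SCO\\ via Butterfly Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

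\begin{document}
\maketitle

\begin{abstract}
The linear-time algorithm of Ghazi, Kumar, Liu and Manurangsi for user-level private stochastic convex optimization (SCO) rests on a dimension-free bound on how far one user can move any coordinate of the solution. The bound assumes diagonally dominant Hessians. We determine how far this assumption can be weakened, by any algorithm. Suppose that $n$ users hold $m$ samples each, that the Hessians miss diagonal dominance by an additive $\kappa$, and that the excess risk on the $d$-dimensional cube must be at most $\alpha d$. We show that the best achievable $\ell_\infty$-sensitivity to resampling one user is
\[
\tilde\Theta\Big(\frac{1}{n\sqrt m\,\alpha}+\frac{\Lambda}{nm\,\alpha}\Big),\qquad
\Lambda=\min\Big\{e^{\tilde\Theta(\sqrt{\kappa/\alpha})},\ \sqrt d,\ \frac1\alpha\Big\}.
\]
In particular, at the optimal statistical rate in high dimension, a violation of size $\tilde O(1/\sqrt{nm})$ raises the sensitivity from $\tilde O(1/\sqrt n)$ to $\tilde\Omega(1)$. The lower bound embeds a butterfly network in a quadratic loss. It holds on i.i.d.\ data, so robust statistics and outlier tests cannot avoid it. The matching upper bound bags an accelerated proximal method, and both bounds extend to every $\ell_p$-norm with $p\ge2$. As a consequence, diagonal dominance changes the minimax risk by a polynomial factor when each output coordinate must be private on its own.
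\end{abstract}

\section{Introduction}

A common way to make a learning algorithm private is to prove that its output barely moves when one person's data is replaced, and then to hide the remaining movement with noise. The accuracy of this method is limited by how stable an accurate algorithm can be.

The privacy notion behind this work is \emph{user-level} differential privacy (DP) \cite{DMNS06,LSA21}. A dataset has $n$ users with $m$ items each, and two datasets are neighbors if they agree on all but one user. An algorithm $\cA$ is $(\eps,\delta)$-user-level DP if
\[
\Pr[\cA(\cD)\in\mathcal O]\le e^{\eps}\Pr[\cA(\cD')\in\mathcal O]+\delta
\]
for all neighbors $\cD,\cD'$ and all events $\mathcal O$. The case $m=1$ is \emph{item-level} DP.

\paragraph{DP-SCO}
In stochastic convex optimization the items are drawn i.i.d.\ from an unknown distribution $\cP$, and one minimizes $F(x)=\E_{z\sim\cP}f(x;z)$ for a convex loss $f$. The optimal item-level private rate was found in \cite{BFTT19}. For smooth losses, \cite{FKT20} attained it in linear time by combining the Euclidean stability of stochastic gradient descent (SGD) \cite{HRS16} with a localization scheme. The user-level problem was introduced in \cite{LSA21}, and its rates and running times were improved in \cite{BS23,GKK23,AL24,LLA24}.

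Ghazi, Kumar, Liu and Manurangsi \cite{GKLM25} carried the stability approach of \cite{FKT20} over to the user level. They work on the cube $[-1,1]^d$, with gradients bounded in $\ell_\infty$, and aggregate batches of $B=\tilde\Theta(1/\eps)$ users by coordinate-wise robust statistics. Take $\alpha\ge1/\sqrt{nm}$ and step size $B/(n\alpha)$. For sufficiently smooth losses, the lemmas in their Section~3 give excess risk $O(\alpha d)$ together with
\begin{equation}\label{eq:source}
\|x_t-x_t'\|_\infty\le\tilde O\Big(\frac{B}{n\sqrt m\,\alpha}\Big)
\end{equation}
for the iterates on neighboring datasets with concentrated gradients. Localization turns this into a private algorithm with risk $\tilde O\big(d/\sqrt{nm}+d^{3/2}/(n\sqrt m\eps^2)\big)$.

The proof of \eqref{eq:source} needs diagonally dominant Hessians. Removing this assumption, and saving the factor $B$, are among the open problems in \cite[Section~5]{GKLM25}. We ask how much of the assumption is needed for \eqref{eq:source} itself, if any algorithm may be used.

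\subsection{Technical Challenges in Lower Bounds for Stability}

\paragraph{The Usual Hard Instances Are Stable}
Most lower bounds in DP-SCO, including that of \cite{GKLM25}, use linear losses. These are diagonally dominant. Euclidean lower bounds do not help either. In the norm $\|\cdot\|_2/\sqrt d$, on i.i.d.\ data, the analogue of \eqref{eq:source} is achievable for every convex loss (Theorem~\ref{thm:upper}).

\paragraph{An Algorithm Can Ignore Unstable Coordinates}
It is easy to write down a quadratic loss whose exact minimizer has one very sensitive coordinate. But the risk budget $\alpha d$ lets an algorithm freeze $\Omega(\alpha d)$ coordinates. A hard instance must make many coordinates sensitive, even though a single item can only be forced to move a few of them far.

\paragraph{An Algorithm Can Regularize}
Adding $\frac\kappa2\|x\|_2^2$ to the loss repairs a violation of diagonal dominance of size $\kappa$, and costs at most $\kappa d/2$ in risk. Violations of size $O(\alpha)$ are therefore harmless. The question is what happens between $\kappa\approx\alpha$ and $\kappa\approx1$.

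\subsection{Our Techniques and Contributions}

\paragraph{Key Idea: A Hadamard Change of Basis}
Take two blocks of $N$ variables, an input block and a readout block, and tie them together by a quadratic penalty through a Hadamard matrix. An item of type $j\in[N]$ pushes the input block along the $j$th Hadamard row. This gradient has bounded entries. Seen from the readout block, however, it is a push of size $\sqrt N$ on the single coordinate $j$. An accurate algorithm must decide each readout coordinate from the $1/N$ fraction of the items that concern it, and $N$ can be as large as about $\min\{d,1/\alpha^2\}$.

\paragraph{Spreading the Violation over a Butterfly}
A dense Hadamard penalty is far from diagonally dominant. We replace it by the $K=\log_2N$ sparse layers of the fast Walsh--Hadamard transform, joined in a chain of weak penalties. As in Nesterov's chain \cite{Nes04}, a signal of strength $\alpha$ crosses $K$ links when their stiffness is about $\alpha K^2$. Each link concentrates the influence of an item by a factor $\sqrt2$. A violation $\kappa\approx\alpha K^2$ thus amplifies the sensitivity by $2^{K/2}$.

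\paragraph{A Matching Algorithm}
A proximal step with parameter $2\kappa$ expands $\ell_\infty$-distances by a factor of at most $2$. With acceleration, $O(1+\sqrt{\kappa/\alpha})$ such steps suffice, which gives the same square root in the exponent. We then average over subsamples of the items. The effect of deleting a user becomes a martingale whose variance does not depend on $\kappa$, so that the amplification enters only through the size of a single increment.

\paragraph{Main Result and Implications}
Let $\sqrt{260/(nm)}\le\alpha\le1/8$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, over losses with violation at most $\kappa$, the optimal $\ell_\infty$-sensitivity to resampling a user at excess risk $\alpha d$ is
\[
\tilde\Theta\Big(\frac{1}{n\sqrt m\,\alpha}\Big(1+\frac{\Lambda}{\sqrt m}\Big)\Big),\qquad
\Lambda=\min\Big\{e^{\tilde\Theta(\sqrt{\kappa/\alpha})},\ \sqrt d,\ \frac1\alpha\Big\}.
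\]
The outer tilde hides factors of $\log(nmd)$. The tilde in the exponent hides only $\sqrt{\log(2+\kappa/\alpha)}$. For $\alpha\le1/\sqrt m$, the same formula gives the optimal worst-case sensitivity over all neighboring datasets. This has four consequences.
\begin{itemize}
\item \textbf{The assumption has almost no slack.} At $\kappa=\tilde O(\alpha)$ the problem is already as unstable as for arbitrary convex losses, up to logarithms. If $d\ge nm$ and $\alpha=\Theta(1/\sqrt{nm})$, the sensitivity is then $\Omega(1/\log(nm))$, against $\tilde O(1/\sqrt n)$ for $\kappa=0$.
\item \textbf{The private rate is affected.} The analysis of \cite{GKLM25} needs a first-phase output that is accurate and has $\ell_\infty$-sensitivity $\tilde O(\eps/\sqrt d)$. Take $d=n$, $\eps=1$ and $m\le\sqrt n$. Without diagonal dominance, every such output has worst-case risk $\tilde\Omega(n^{1/4})$ times their bound (Corollary~\ref{cor:risk}).
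\item \textbf{Two improvements are possible,} if running time is ignored. For $\alpha\le1/\sqrt m$, the bound \eqref{eq:source} can be achieved for the output without the factor $B$ and without any concentration condition. When $m\ge d$, it can be achieved for all convex losses.
\item \textbf{There is a minimax separation.} Suppose that each output coordinate must be $\eps$-DP on its own, with $m=1$ and $d\ge n\eps$. The normalized risk for $1$-smooth losses is $\Omega((n\eps)^{-1/2})$ in general, and $\tilde O(n^{-1/2}+(n\eps)^{-2/3})$ under diagonal dominance (Corollaries~\ref{cor:risk} and~\ref{cor:marginal}, for $1/n\le\eps\le1$).
\end{itemize}

\paragraph{Comparison with Prior Work}
Instability is known for particular algorithms, such as gradient descent on nonsmooth losses \cite{BFGT20} and accelerated gradient descent \cite{AK21}. Closest in motivation is the work of Boudou, Le Bars, Gupta and Bellet \cite{BLGB26}. They prove that for $d>1$ only positively affine aggregation rules preserve the monotonicity of all convex gradients, and they derive a stability penalty for other rules. Our bound also covers plain averaging, and algorithms that do not use gradients.

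Among lower bounds for general algorithms, \cite{CJY18} trades the stability of loss values against optimization error. The works \cite{CLB26,IKMS26} study the sensitivity of accurate estimators, mainly of means, in absolute value or Euclidean norm. We know of no earlier lower bound for SCO that holds for all algorithms and separates $\ell_\infty$-stability from Euclidean stability, or that depends on the distance to diagonal dominance.

\paragraph{Origins of the Tools}
Lemma~\ref{lem:finger} is a fingerprinting argument \cite{BUV14,KLSU19} in its score form \cite{CWZ23}, with H\"older's inequality in place of the privacy constraint. Algorithm~\ref{alg:base} is the accelerated proximal point method \cite{Gul92} on minibatches, and its risk analysis follows \cite{WWS17,CCD22}. The variance bound for deleting one item from a bagged estimator is due to Soloff, Barber and Willett \cite{SBW24a,SBW24b}; see also \cite{BS26}. Treating a user as a random set of items follows \cite{GKK23}, and Lipschitz extensions are a standard device in DP \cite{KNRS13}. Privacy of individual output coordinates is a form of the marginal DP of \cite{KMRR15}.

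\section{Preliminaries}

Let $\cX=[-1,1]^d$. A dataset is $\cD=(Z_1,\dots,Z_n)\in(\cZ^m)^n$. We take the universe $\cZ$ to be countable, to avoid measurability questions. We normalize the radius $D$ and the gradient bound $G$ of \cite{GKLM25} to one. To restore them, multiply risks by $GD$, sensitivities by $D$, and $\beta,\kappa$ by $G/D$. Standard tools are stated in Appendix~\ref{app:prel}.

\begin{definition}[Loss]
A \emph{loss} is a family of convex, twice continuously differentiable functions $f(\cdot;z):\cX\to\R$, $z\in\cZ$, with $\|\nabla f(x;z)\|_\infty\le1$ for all $x$ and $z$.
\end{definition}

\begin{definition}[Smoothness and Defect]
A loss is \emph{$\beta$-smooth} if every row of every Hessian $H=\nabla^2f(x;z)$ has $\ell_1$-norm at most $\beta$. It has \emph{defect at most $\kappa$} if $\sum_{k\ne j}|H_{jk}|\le H_{jj}+\kappa$ for every such $H$ and every $j$.
\end{definition}

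Defect zero is diagonal dominance. A $\beta$-smooth loss has defect at most $\beta$.

\begin{definition}[Accuracy]
An algorithm $\cA$ with outputs in $\cX$ is \emph{$\alpha$-accurate} for $f$ if, for every $\cP$, it satisfies $\E F(\cA(\cD))-\min_{\cX}F\le\alpha d$ when the $nm$ items are i.i.d.\ from $\cP$.
\end{definition}

\begin{definition}[Sensitivity]
For $v\in\R^N$ let $|v|_p=N^{-1/p}\|v\|_p$. Let $\cD$ be i.i.d.\ from $\cP$, and obtain $\cD^{(i)}$ by redrawing the items of user $i$ from $\cP$. For a deterministic vector-valued $\cA$, put
\[
S_p(\cA)=\sup_{\cP}\max_{i\in[n]}\Big(\E\,\big|\cA(\cD)-\cA(\cD^{(i)})\big|_p^2\Big)^{1/2}.
\]
Let $S_{\max}(\cA)$ be the supremum of $\|\cA(\cD)-\cA(\cD')\|_\infty$ over all neighbors $\cD,\cD'$. For a randomized algorithm, both quantities refer to its mean output given the dataset.
\end{definition}

We have $S_p\le S_\infty\le S_{\max}$. By Jensen's inequality, the mean output is at least as accurate as the algorithm. It also moves no more than the output does, in expectation, under any coupling of two runs. It therefore suffices to prove lower bounds for deterministic algorithms.

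\begin{definition}[Coordinate-wise DP]
An algorithm is \emph{coordinate-wise $(\eps,\delta)$-DP} if each single coordinate of its output is $(\eps,\delta)$-user-level DP.
\end{definition}

\paragraph{Notation}
The $j$th coordinate of $v$ is $v[j]$, and $\Pi$ clips every coordinate to $[-1,1]$. The letters $c,C$ denote positive absolute constants. For $\Lambda\ge1$ and $p\in[2,\infty]$ we write
\[
\Psi_p(\Lambda)=\frac{1}{n\sqrt m\,\alpha}\Big(1+\frac{\Lambda}{\sqrt m}\Big)^{1-2/p},\qquad
L=\log_2(4\Lambda),\qquad
\Lambda_*=\min\Big\{\sqrt d,\frac1\alpha\Big\}.
\]

\section{Main Lower Bound}\label{sec:lower}

We state the theorem, then the construction behind it, and then the steps of the analysis. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n,m,d\ge1$ and $0<\alpha\le1/8$.
\begin{enumerate}
\item[(a)] There is a $\frac12$-smooth quadratic loss for which every $\alpha$-accurate algorithm has $S_p\ge c\,\Psi_p(\Lambda_*)$ for all $p\in[2,\infty]$.
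\item[(b)] For every $\Lambda\in[1,\Lambda_*]$ there is a $\beta$-smooth quadratic loss, with $\beta\le\min\{\frac12,\,C\alpha L^2\log L\}$, for which every $\alpha$-accurate algorithm has $S_p\ge c\,\Psi_p(\Lambda)/L$ for all $p\in[2,\infty]$. For $\Lambda=1$ the loss is linear.
\end{enumerate}
\end{theorem}

In these losses the Hessian is a fixed matrix known to the algorithm, and only the linear term depends on the data. Both parts come from one construction, with radix $b$ and depth $K$. Part~(a) uses $K=1$ and part~(b) uses $b=2$.

\begin{proposition}\label{prop:main}
Let $b\ge2$ be a power of two and let $K\ge1$ be an integer. Put $N=b^K$, $\lambda=\ln(96K)$ and $\beta=10^4\alpha\sqrt b\,K^2\lambda$. Suppose that
\begin{equation}\label{eq:cond}
3KN\le d,\qquad \beta\le\tfrac12,\qquad 576\,\alpha\sqrt{\lambda N}\le1.
\end{equation}
Then there is a $\beta$-smooth quadratic loss for which every $\alpha$-accurate algorithm satisfies
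\[
S_p\ge\frac{\max\{1,\sqrt{N/m}\}^{1-2/p}}{10^4\,\lambda\,n\sqrt m\,\alpha}\qquad\text{for all }p\in[2,\infty].
\]
\end{proposition}

\paragraph{The hard instance.}
We describe the instance in dimension $d_0=3KN$; larger dimensions use copies of it. A point is $x=(x_1,\dots,x_{3K})$, with layers $x_t\in[-1,1]^N$. Let $H_b$ be the normalized Sylvester--Hadamard matrix. It is symmetric and orthogonal, with entries $\pm b^{-1/2}$. Define
\[
W_t=H_b^{\otimes r(t)}\otimes I_b^{\otimes(K-r(t))},\qquad r(t)=\min\{\max\{t-K,0\},K\}.
\]
Each $W_t$ is symmetric and orthogonal. On the readout layers $t\le K$ it is the identity. On the input layers $t>2K$ all its entries are $\pm N^{-1/2}$. Set
\[
h=\frac1{2\sqrt\lambda},\qquad a=\frac{144\,\alpha}{h},\qquad \gamma=\frac{4aK^2}{h},\qquad \tau=a\sqrt N,
\]
and
\[
Q(x)=\frac\gamma2\sum_{t=2}^{3K}\|W_tx_t-W_{t-1}x_{t-1}\|_2^2,\qquad
v(x)=\frac1K\sum_{t\le K}x_t,\qquad
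u(x)=\frac1K\sum_{t>2K}W_tx_t.
\]
The universe is $\cZ=[N]\times\{\pm1\}$. The loss and the distributions are
\begin{equation}\label{eq:instance}
f(x;(j,\sigma))=Q(x)-\frac{\sigma K\sqrt N}{2}\,u(x)[j],\qquad
\cP_\theta(j,\sigma)=\frac{1+\sigma\tau\theta[j]}{2N},\quad\theta\in[-1,1]^N.
\end{equation}
Throughout, $\theta$ is uniform on $[-1,1]^N$, and $F_\theta$ is the population loss under $\cP_\theta$.

\begin{lemma}[Regularity]\label{lem:regular}
Under \eqref{eq:cond}, $f$ is a $\beta$-smooth loss, $\tau\le1/2$, and $F_\theta(x)=Q(x)-\frac{aK}2\ip{\theta}{u(x)}$.
\end{lemma}

\paragraph{Accuracy forces correlation.}
The data act only on the input layers. The next lemma shows that a low loss nevertheless requires the readout layers to correlate with $\theta$.

\begin{lemma}[Transmission]\label{lem:transmit}
For all $x$ and $\theta$, we have $F_\theta(x)\ge-\frac{aK}{2}\ip{\theta}{v(x)}-\frac{aKh}{16}\|\theta\|_2^2$.
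\end{lemma}

A low loss is also attainable. The point with layers $hW_t\theta$ has $Q=0$, and $h$ is small enough that clipping it to the cube costs little.

\begin{lemma}[Comparator]\label{lem:compare}
We have $\E_\theta\min_{x\in[-1,1]^{d_0}}F_\theta(x)\le-\frac{7}{48}\,aKhN$.
\end{lemma}

\paragraph{Correlation forces sensitivity.}
A user has items of at most $m$ of the $N$ types. When $N>m$, the information that a user carries about $\theta$ is sparse, and this is what separates $p>2$ from $p=2$.

\begin{lemma}[Fingerprinting]\label{lem:finger}
Let $N\ge1$ and $0<\tau\le1/2$ be arbitrary, and draw $\cD$ i.i.d.\ from the distribution $\cP_\theta$ in \eqref{eq:instance}. Every map $V:(\cZ^m)^n\to\R^N$ satisfies, for all $p\in[2,\infty]$,
\[
\frac1N\,\E\ip{\theta}{V(\cD)}\le n\tau\sqrt{\frac mN}\,\min\Big\{1,\sqrt{\frac mN}\Big\}^{1-2/p}S_p(V).
\]
\end{lemma}

Proposition~\ref{prop:main} follows by applying this lemma to the readout of an accurate algorithm. Solving Theorem~\ref{thm:lower}(a) for $\alpha$ gives a lower bound on the risk.

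\begin{corollary}\label{cor:risk}
For every $\Delta>0$ there is a $\frac12$-smooth quadratic loss on which every algorithm with $S_\infty\le\Delta$ has, for some $\cP$, excess risk at least
\[
c\,d\cdot\min\Big\{1,\ \frac{\sqrt d}{nm\Delta},\ \frac1{\sqrt{nm\Delta}}\Big\}.
\]
This applies, with $\Delta=6\eps$, to every coordinate-wise $(\eps,\delta)$-DP algorithm with $\delta\le\eps\le1$.
\end{corollary}

For $m=1$ and $d\le n\eps$, the bound for coordinate-wise DP is $\Omega(d^{3/2}/(n\eps))$. This is the privacy term that \cite{GKLM25} obtains under the stronger requirement that the whole output be private.

\section{Upper Bound}\label{sec:upper}

The next theorem matches Theorem~\ref{thm:lower} up to logarithmic factors in the sensitivity and a factor $O(\log L)$ in the defect. It needs no bound on the smoothness.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $\sqrt{260/(nm)}\le\alpha\le1/8$ and $\Lambda\in[1,\Lambda_*]$. Let $f$ be a loss. Suppose that $f$ has defect at most $\alpha L^2/400$, or that $\Lambda=\Lambda_*$. Then there is a deterministic $\alpha$-accurate algorithm with
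\[
S_p\le C\log(nmd)\,\Psi_p(\Lambda)\quad\text{for all }p\in[2,\infty],\qquad
S_{\max}\le C\log(nmd)\,\Psi_\infty(\Lambda)+\frac4n.
\]
\end{theorem}

We start from an item-level algorithm that uses $O(1/\alpha^2)$ items. For a batch $T$ of $k_0$ items, let $F_T$ be its average loss, and put
\[
\prox(y,T)=\arg\min_{x\in\cX}\Big\{F_T(x)+\frac\mu2\|x-y\|_2^2\Big\}.
\]

\begin{algorithm}[h]
\caption{Accelerated Minibatch Proximal Method}\label{alg:base}
\textbf{Input:} accuracy $\alpha$, number of steps $J$, batches $T_1,\dots,T_J$ of $k_0=\lceil64/(J\alpha^2)\rceil$ items\;
Set $\mu=\alpha J^2/8$, $x_0=w_0=0$ and $\omega_t=2/(t+1)$\;
\For{$t=1,\dots,J$}{
$y_t=(1-\omega_t)x_{t-1}+\omega_tw_{t-1}$\;
$x_t=\prox(y_t,T_t)$\;
$w_t=x_{t-1}+(x_t-x_{t-1})/\omega_t$\;
}
\textbf{Return:} $x_J$
\end{algorithm}

\begin{lemma}[Item-Level Guarantee]\label{lem:base}
On i.i.d.\ items, Algorithm~\ref{alg:base} has expected excess risk at most $\alpha d/2$. Replacing one item moves its output in $\ell_\infty$ by at most $6^{J-1}\alpha/2$ if the defect is at most $\alpha J^2/16$, and by at most $2\alpha\Lambda_*$ for any loss if $J=1$.
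\end{lemma}

The second step converts any item-level algorithm into a user-level one.

\begin{lemma}[From Items to Users]\label{lem:bag}
Suppose that $\cB:\cZ^k\to\cX$ moves by at most $s$ in $\ell_\infty$ when one item is replaced. Let $n\ge2$ and $M=nm\ge4k$. Put
\[
\Gamma=\ln(4dnM^2),\qquad \Delta_0=\frac{\sqrt{32km\Gamma}+2ks\Gamma}{M}.
\]
There is a deterministic $\cA:(\cZ^m)^n\to\cX$ with $\E F(\cA)\le\E F(\cB)+2d/M^2$ on i.i.d.\ data, and with
\[
S_2(\cA)\le\frac{8\sqrt{km}+3}{M},\qquad
S_\infty(\cA)\le2\Delta_0+\frac3M,\qquad
S_{\max}(\cA)\le2\Delta_0+\frac4n.
\]
\end{lemma}

One further noisy gradient step turns worst-case stability into coordinate-wise privacy.

\begin{corollary}\label{cor:marginal}
Let $n\ge4$. For every $1$-smooth loss with diagonally dominant Hessians there is a coordinate-wise $(\eps,0)$-DP algorithm with excess risk at most
\[
C\,d\,\Big(\frac1{\sqrt{nm}}+\Big(\frac{\log(nmd)}{n\eps\sqrt m}\Big)^{2/3}+\frac1{n^2\eps^2}\Big).
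\]
\end{corollary}

For example, let $m=1$, $d=n$ and $\eps=n^{-1/4}$. Diagonal dominance allows the non-private rate $\tilde O(d\,n^{-1/2})$. Without it, Corollary~\ref{cor:risk} gives the lower bound $\Omega(d\,n^{-3/8})$. The proofs for this section are in Appendix~\ref{app:upper}.

\section{Conclusion}

Diagonal dominance is needed for the $\ell_\infty$-stability bound of \cite{GKLM25}, up to an additive $\tilde O(\alpha)$, whenever $m$ is much smaller than both $d$ and $1/\alpha^2$. This holds for every algorithm. Our results have the following limits.

\begin{itemize}
\item \textbf{Other Routes to Privacy.} We bound stability and coordinate-wise privacy. We do not prove a new lower bound for ordinary user-level DP. In particular, our results do not rule out a Euclidean analysis without diagonal dominance, since $\Psi_2$ does not depend on $\Lambda$. They show that $p=2$ is the only exponent in $[2,\infty]$ with this property.
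\item \textbf{Running Time.} The algorithm of Theorem~\ref{thm:upper} averages over all subsamples and uses a Lipschitz extension. It shows that the lower bound is nearly tight, but it is not efficient.
\item \textbf{Remaining Gaps.} The defect at which an amplification $\Lambda$ appears lies between $c\,\alpha L^2$ and $C\alpha L^2\log L$, where $L=\log_2(4\Lambda)$. The extra factor comes from clipping the comparator to the cube. We also do not know whether the exponent $2/3$ in Corollary~\ref{cor:marginal} is optimal.
\end{itemize}

\appendix

\section{Preliminaries}\label{app:prel}

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeffding}
If $\theta$ has independent, mean-zero coordinates in $[-1,1]$ and $\|w\|_2=1$, then $\Pr[|\ip w\theta|>s]\le2e^{-s^2/2}$ for all $s\ge0$.
\end{lemma}

\begin{lemma}[Freedman's inequality \cite{Fre75}]\label{lem:freedman}
Let $(X_t)$ be a finite martingale difference sequence with $|X_t|\le b$, whose conditional variances sum to at most $V$ almost surely. Then $\Pr\big[|\sum_tX_t|>\sqrt{2Vu}+bu\big]\le2e^{-u}$ for all $u>0$.
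\end{lemma}

\begin{lemma}[McShane's extension \cite{McS34}]\label{lem:mcshane}
A real $\Delta$-Lipschitz function on a nonempty subset of a metric space has a $\Delta$-Lipschitz extension to the whole space.
\end{lemma}

We also use the following cases of H\"older's inequality. For $v,w\in\R^N$, $p\in[2,\infty]$ and $1/p+1/p'=1$,
\begin{equation}\label{eq:holder}
\sum_j|v[j]w[j]|\le N|v|_p|w|_{p'},\qquad
|w|_{p'}\le|w|_1^{1-2/p}|w|_2^{2/p}\le|w|_2,\qquad
|v|_p\le|v|_2^{2/p}|v|_\infty^{1-2/p}.
\end{equation}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:regular}}
\begin{proof}
The Hessian of $Q$ is block tridiagonal. Its diagonal blocks are $\gamma I$ or $2\gamma I$, and its off-diagonal blocks are $-\gamma W_tW_{t-1}$. Since $H_b^2=I$, the product $W_tW_{t-1}$ is the identity or has the form $I\otimes H_b\otimes I$. It is symmetric, and its rows have $\ell_1$-norm at most $\sqrt b$. Every row of the Hessian therefore has $\ell_1$-norm at most
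\[
2\gamma+2\gamma\sqrt b\le4\gamma\sqrt b=9216\,\alpha\sqrt b\,K^2\lambda\le\beta.
\]
As $Q$ is a nonnegative quadratic form, it is convex, and $\|\nabla Q\|_\infty\le\beta\le1/2$ on the cube. The linear term of $f$ has partial derivatives $\pm1/2$ on the input layers and $0$ elsewhere. So $f$ is a $\beta$-smooth loss.

By \eqref{eq:cond}, $\tau=288\,\alpha\sqrt{\lambda N}\le1/2$. Finally, $\E_{(j,\sigma)\sim\cP_\theta}[\sigma\,u[j]]=\frac\tau N\ip\theta u$ for every $u\in\R^N$. With $\tau=a\sqrt N$, this gives the formula for $F_\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transmit}}
\begin{proof}
Write $y_t=W_tx_t$. For $t\le K$, the Cauchy--Schwarz inequality gives
\[
\|y_{t+2K}-y_t\|_2^2\le2K\sum_{s=2}^{3K}\|y_s-y_{s-1}\|_2^2=\frac{4K}{\gamma}Q(x).
\]
The vector $u(x)-v(x)$ is the average of these $K$ differences. Hence its Euclidean norm $r$ satisfies $Q(x)\ge\gamma r^2/(4K)$. Therefore
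\[
F_\theta(x)+\frac{aK}2\ip\theta{v(x)}
\ge\frac{\gamma r^2}{4K}-\frac{aK}{2}\|\theta\|_2\,r
\ge-\frac{a^2K^3}{4\gamma}\|\theta\|_2^2
=-\frac{aKh}{16}\|\theta\|_2^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Take $x_t=\Pi(hW_t\theta)$, and let $e_t=x_t-hW_t\theta$. Put $\rho=1/(48K)$. The rows of $W_t$ are unit vectors. By Lemma~\ref{lem:hoeffding}, each coordinate $\xi$ of $W_t\theta$ satisfies
\[
\E\big(|\xi|-1/h\big)_+^2=\int_0^\infty2s\Pr\big[|\xi|>1/h+s\big]\,ds
\le4e^{-1/(2h^2)}\int_0^\infty se^{-s^2/2}\,ds=4e^{-2\lambda}=\rho^2.
\]
Thus $\E\|e_t\|_2^2\le Nh^2\rho^2$. Since $W_tx_t=h\theta+W_te_t$, only the errors contribute to $Q$, and
\[
\E\,Q(x)\le\frac\gamma2\cdot3K\cdot4Nh^2\rho^2=\frac{aKhN}{96}.
\]
We have $\E\|\theta\|_2^2=N/3$, and $\E|\ip\theta{W_te_t}|\le Nh\rho$ by Cauchy--Schwarz. Hence
\[
\E\ip\theta{u(x)}\ge hN\Big(\frac13-\rho\Big)\ge\frac{15}{48}\,hN.
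\]
It follows that $\E F_\theta(x)\le\big(\frac1{96}-\frac{15}{96}\big)aKhN=-\frac7{48}aKhN$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:finger}}
\begin{proof}
Fix $\theta$. The score $\nabla_\theta\ln\cP_\theta(j,\sigma)$ of an item has mean zero. Its only nonzero entry is the $j$th, which equals $\sigma\tau/(1+\sigma\tau\theta[j])$ and has absolute value at most $2\tau$. Let $\psi_i\in\R^N$ be the sum of the scores of the $m$ items of user $i$. Then $|\psi_i|_1\le2\tau m/N$ always, and $\E|\psi_i|_2^2\le4\tau^2m/N$ by independence. The middle inequalities of \eqref{eq:holder}, with Jensen's inequality, give
\begin{equation}\label{eq:score}
\big(\E|\psi_i|_{p'}^2\big)^{1/2}\le2\tau\sqrt{\frac mN}\,\min\Big\{1,\sqrt{\frac mN}\Big\}^{1-2/p}.
\end{equation}

Let $g_j(\theta)=\E[V(\cD)[j]\mid\theta]$, which is a polynomial in $\theta$. Given $\theta$, the vector $\psi_i$ has mean zero and is independent of $\cD^{(i)}$. So
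\[
\partial_jg_j(\theta)=\sum_{i=1}^n\E\big[V(\cD)[j]\,\psi_i[j]\mid\theta\big]
=\sum_{i=1}^n\E\big[(V(\cD)-V(\cD^{(i)}))[j]\,\psi_i[j]\mid\theta\big].
\]
Integration by parts in $\theta[j]$ gives $\E[(1-\theta[j]^2)\,\partial_jg_j(\theta)]=2\,\E[\theta[j]\,g_j(\theta)]$. Sum over $j$, and use $0\le1-\theta[j]^2\le1$ and the first inequality of \eqref{eq:holder}:
\[
2\,\E\ip\theta{V(\cD)}\le N\sum_{i=1}^n\E\Big[\big|V(\cD)-V(\cD^{(i)})\big|_p\,|\psi_i|_{p'}\Big].
\]
The lemma follows from Cauchy--Schwarz, conditionally on $\theta$, and \eqref{eq:score}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Let $R=\lfloor d/d_0\rfloor\ge1$, so that $Rd_0\ge d/2$. Choose $R$ disjoint blocks $x^{(1)},\dots,x^{(R)}$ of $d_0$ coordinates each, and use the loss $\sum_{r\le R}f(x^{(r)};z)$. It is a $\beta$-smooth loss by Lemma~\ref{lem:regular}.

Let $\cA$ be deterministic and $\alpha$-accurate. Let $\bar x$ be the average of the $R$ blocks of its output, and put $V(\cD)=v(\bar x)$. By convexity, for every $\theta$,
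\[
\E[F_\theta(\bar x)\mid\theta]-\min F_\theta\le\frac{\alpha d}{R}\le2\alpha d_0=\frac{2}{48}\,aKhN.
\]
Average over $\theta$ and apply Lemmas~\ref{lem:transmit} and~\ref{lem:compare}:
\[
-\frac{aK}2\,\E\ip\theta{V(\cD)}-\frac{1}{48}\,aKhN\le\E F_\theta(\bar x)\le-\frac{5}{48}\,aKhN.
\]
Hence $\E\ip\theta{V(\cD)}\ge hN/6$. We have $\tau\sqrt{m/N}=a\sqrt m$ and $h/(6a)=1/(3456\,\lambda\alpha)$. So Lemma~\ref{lem:finger} yields
\[
S_p(V)\ge\frac{\max\{1,\sqrt{N/m}\}^{1-2/p}}{3456\,\lambda\,n\sqrt m\,\alpha}.
\]
The vector $V$ is the average of $RK$ disjoint length-$N$ pieces of the output, and $RKN\ge d/6$. Convexity of $|\cdot|_p^p$, or of $|\cdot|_\infty$ when $p=\infty$, gives $S_p(V)\le6^{1/p}S_p(\cA)$. Since $3456\sqrt6<10^4$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $C_0$ be a sufficiently large absolute constant. In part~(a), write $\Lambda=\Lambda_*$. In both parts, $\Lambda^2\le d$ and $\alpha\le1/\Lambda$.

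\emph{The case $\Lambda^2<2C_0$.} Here $\Psi_p(\Lambda)=O(1/(n\sqrt m\alpha))$. Use the linear loss $f(x;\sigma)=-\sigma\sum_jx[j]$, and the distributions $\cP_\theta$ with $N=1$ and $\tau=4\alpha\le1/2$. Let $V$ be the average coordinate of the output. The excess risk is $d\tau(|\theta|-\theta V)$, so accuracy gives $\E[\theta V]\ge\frac12-\frac14=\frac14$. Lemma~\ref{lem:finger} then gives $S_p(\cA)\ge S_p(V)\ge1/(16\,n\sqrt m\,\alpha)$. This proves both parts in this case. From now on, assume $\Lambda^2\ge2C_0$.

\emph{Part (a).} Take $K=1$, and let $b=N\ge2$ be the largest power of two with $C_0N\le\Lambda^2$. Then $3N\le d$ and $\alpha\sqrt N\le C_0^{-1/2}$, so \eqref{eq:cond} holds. Also $N\ge\Lambda^2/(2C_0)$ and $\lambda=\ln96$. Proposition~\ref{prop:main} gives the claim.

\emph{Part (b).} Take $b=2$, and let $K\ge1$ be the largest integer with $C_0K2^K\le\Lambda^2$. Then $3KN\le d$. Using $\alpha\le(C_0K2^K)^{-1/2}$ and $\lambda\le5K$, we get
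\[
\alpha\sqrt{\lambda N}\le\sqrt{5/C_0},\qquad \beta\le10^5\,C_0^{-1/2}K^{5/2}2^{-K/2}.
\]
Since $K^{5/2}2^{-K/2}$ is bounded, \eqref{eq:cond} holds. We have $K\le2L$ and $L\ge2$, so $\lambda=O(\log L)$ and $\beta=O(\alpha L^2\log L)$. By maximality of $K$, $N\ge\Lambda^2/(2C_0(K+1))$, and therefore
\[
\max\{1,\sqrt{N/m}\}\ge\frac{c}{\sqrt L}\Big(1+\frac\Lambda{\sqrt m}\Big).
\]
Proposition~\ref{prop:main} gives the claim, because $\lambda\sqrt L=O(L)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:risk}}
\begin{proof}
Let $c_1$ be the constant in Theorem~\ref{thm:lower}(a). Fix $0<c<\min\{c_1,1/8\}$, and let $\alpha d$ be the claimed bound. On the loss of Theorem~\ref{thm:lower}(a), every $\alpha$-accurate algorithm has
\[
S_\infty\ge c_1\min\Big\{\frac{\sqrt d}{nm\alpha},\frac1{nm\alpha^2}\Big\}\ge\frac{c_1}{c}\,\Delta>\Delta.
\]
This proves the first statement. Under coordinate-wise DP, the laws of one coordinate on neighboring datasets are within total variation distance $e^\eps-1+\delta\le3\eps$. The coordinate lies in $[-1,1]$, so its means differ by at most $6\eps$. Thus $S_\infty\le S_{\max}\le6\eps$.
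\end{proof}

\section{Details of the Upper Bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:base}}

We first analyze a single step.

\begin{lemma}\label{lem:prox}
Let $y,y'\in\R^d$, and let the batches $T,T'$ differ in at most one item. Put $x=\prox(y,T)$ and $x'=\prox(y',T')$.
\begin{enumerate}
\item[(i)] If $y=y'$, then $\|x-x'\|_2\le2\sqrt d/(\mu k_0)$.
\item[(ii)] If $T$ is i.i.d.\ from $\cP$, then for fixed $y$ and fixed $u\in\cX$,
\[
\E\Big[F(x)+\frac\mu2\|x-u\|_2^2\Big]\le F(u)+\frac\mu2\|y-u\|_2^2+\frac{2d}{\mu k_0}.
\]
\item[(iii)] If the defect is at most $\mu/2$, then $\|x-x'\|_\infty\le2\|y-y'\|_\infty+\frac{4}{\mu k_0}\mathbf 1[T\ne T']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout we use $\|\nabla F_T-\nabla F_{T'}\|_\infty\le\frac2{k_0}\mathbf 1[T\ne T']$.

(i) Add the first-order optimality conditions of $x$ and $x'$, and use the monotonicity of $\nabla F_T$:
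\[
\mu\|x-x'\|_2^2\le\ip{\nabla F_{T'}(x')-\nabla F_T(x')}{x-x'}\le\frac{2\sqrt d}{k_0}\|x-x'\|_2.
\]

(ii) Strong convexity of the proximal objective gives $F_T(x)+\frac\mu2\|x-u\|_2^2\le F_T(u)+\frac\mu2\|y-u\|_2^2$. Let $x^{(i)}$ be the proximal point after the $i$th item $z_i$ of $T$ is redrawn. Then $\E F(x)=\E f(x^{(i)};z_i)$. Each $f(\cdot;z)$ is $\sqrt d$-Lipschitz in $\ell_2$, so (i) gives
\[
\E[F(x)-F_T(x)]=\frac1{k_0}\sum_i\E\big[f(x^{(i)};z_i)-f(x;z_i)\big]\le\frac{2d}{\mu k_0}.
\]
Combine the two bounds with $\E F_T(u)=F(u)$.

(iii) Let $w=x-x'$, and assume $w\ne0$. Exchanging the two runs if needed, choose $j$ with $w[j]=\|w\|_\infty$. Then $x[j]>-1$ and $x'[j]<1$, so optimality on the cube gives
\[
\partial_jF_T(x)+\mu(x-y)[j]\le0\le\partial_jF_{T'}(x')+\mu(x'-y')[j].
\]
Every Hessian $H$ of $F_T$ satisfies $(Hw)[j]\ge\big(H_{jj}-\sum_{k\ne j}|H_{jk}|\big)w[j]\ge-\frac\mu2w[j]$. Integrating from $x'$ to $x$ yields $\partial_jF_T(x)-\partial_jF_T(x')\ge-\frac\mu2w[j]$. Subtracting the optimality conditions, we obtain
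\[
\frac\mu2\,w[j]\le\mu\|y-y'\|_\infty+\frac2{k_0}\mathbf 1[T\ne T'].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
The parameters satisfy $\mu k_0\ge8J/\alpha$.

\emph{Risk.} Let $x^*$ minimize $F$ on $\cX$. Put $e_t=\E F(x_t)-F(x^*)$ and $u_t=(1-\omega_t)x_{t-1}+\omega_tx^*\in\cX$. Then $x_t-u_t=\omega_t(w_t-x^*)$ and $y_t-u_t=\omega_t(w_{t-1}-x^*)$. Apply Lemma~\ref{lem:prox}(ii) conditionally on the earlier batches, and use the convexity of $F$:
\[
\frac{e_t}{\omega_t^2}+\frac\mu2\,\E\|w_t-x^*\|_2^2\le\frac{1-\omega_t}{\omega_t^2}\,e_{t-1}+\frac\mu2\,\E\|w_{t-1}-x^*\|_2^2+\frac{2d}{\mu k_0\omega_t^2}.
\]
We have $\omega_1=1$, and $(1-\omega_t)/\omega_t^2\le1/\omega_{t-1}^2$ for $t\ge2$. Sum over $t$, and use $\|x^*\|_2^2\le d$, $\omega_t\ge\omega_J$ and $\omega_J\le2/J$:
\[
e_J\le\frac{2\mu d}{J^2}+\frac{2dJ}{\mu k_0}\le\frac{\alpha d}{4}+\frac{\alpha d}{4}.
\]

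\emph{Sensitivity.} Suppose that the defect is at most $\alpha J^2/16=\mu/2$, and that two inputs differ in one item of batch $t_0$. Let $\delta_t=\max_{s\le t}\|x_s-x_s'\|_\infty$. The runs agree before step $t_0$, so Lemma~\ref{lem:prox}(iii) gives $\delta_{t_0}\le4/(\mu k_0)\le\alpha/2$. For $t\ge2$, the updates imply
\[
y_t=x_{t-1}+\frac{t-2}{t+1}(x_{t-1}-x_{t-2}).
\]
Hence $\|y_t-y_t'\|_\infty\le3\delta_{t-1}$, and $\delta_t\le6\delta_{t-1}$ for $t>t_0$. So $\delta_J\le6^{J-1}\alpha/2$.

If $J=1$, then Lemma~\ref{lem:prox}(i) and the diameter of the cube bound the movement by $\min\{\alpha\sqrt d/4,\,2\}\le2\alpha\Lambda_*$, for any loss.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bag}}
\begin{proof}
Index the items by $[M]$. For a $k$-subset $T\subseteq[M]$, let $\phi(T)$ be the average of $\cB$ over all orderings of the items in $T$. For $I\subseteq[M]$ with $|I|\ge k$, let $U(I)\in\cX$ be the average of $\phi(T)$ over the $k$-subsets of $I$. Write $U_\cD=U([M])$. By convexity, $\E F(U_\cD)\le\E F(\cB)$ on i.i.d.\ data.

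\emph{Step 1: deleting one item.} In Steps 1 and 2 we fix one coordinate, and treat $\phi$ and $U$ as numbers in $[-1,1]$. Fix the dataset and a set $I$ with $|I|\ge M/2$. Let $T$ be a uniform $k$-subset of $I$, and put $q=k/|I|\le1/2$. For $i\in I$, define
\[
\xi_i=U(I\setminus\{i\})-U(I)=q\big(\E[\phi(T)\mid i\notin T]-\E[\phi(T)\mid i\in T]\big).
\]
Deleting a uniform index and then drawing a uniform $k$-subset produces a uniform $k$-subset of $I$. Hence $\sum_i\xi_i=0$. The two conditional laws of $T$ can be coupled by exchanging $i$ with a uniform element of $I\setminus T$. So
\begin{equation}\label{eq:increment}
|\xi_i|\le qs\le2ks/M.
\end{equation}
Let $Y=\sum_{i\in T}\xi_i$, and let $q_2$ be the probability that two given indices both lie in $T$. Since $\sum_i\xi_i=0$, we have $\E Y=0$ and $\E Y^2=(q-q_2)\sum_i\xi_i^2\le q\sum_i\xi_i^2$. Moreover, $\mathrm{Cov}(\phi(T),\mathbf 1[i\in T])=-(1-q)\xi_i$. Therefore
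\[
(1-q)\sum_i\xi_i^2=-\E[\phi(T)Y]\le\Big(q\sum_i\xi_i^2\Big)^{1/2}.
\]
It follows that
\begin{equation}\label{eq:variance}
\frac1{|I|}\sum_i\xi_i^2\le\frac{q}{(1-q)^2|I|}\le\frac{16k}{M^2}.
\end{equation}

\emph{Step 2: deleting users.} Let $R$ be a fixed set of $r$ users, with $1\le r\le n/2$. Let $I_R$ index the items of the other users. On i.i.d.\ data, $U(I_R)-U_\cD$ has the same law as the change in $U$ caused by deleting $rm$ uniformly random indices, one at a time. Given the data, the successive changes are martingale differences, and they obey \eqref{eq:increment} and \eqref{eq:variance}. Thus
\begin{equation}\label{eq:second}
\E\big(U(I_R)-U_\cD\big)^2\le16krm/M^2.
\end{equation}
Lemma~\ref{lem:freedman}, with $u=r\Gamma$, also gives $\Pr\big[|U(I_R)-U_\cD|>r\Delta_0\big]\le2e^{-r\Gamma}$.

\emph{Step 3: extension to all datasets.} Call a dataset \emph{good} if $\|U(I_R)-U_\cD\|_\infty\le|R|\Delta_0$ for every set $R$ of at most $n/2$ users. This definition does not involve $\cP$. By Step~2 and a union bound, an i.i.d.\ dataset fails to be good with probability at most
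\[
2d\sum_{r\ge1}n^re^{-r\Gamma}=2d\sum_{r\ge1}(4dM^2)^{-r}\le M^{-2}.
\]
Suppose that two good datasets differ exactly on the users in $R$. If $|R|\le n/2$, they share the value $U(I_R)$, so $\|U_\cD-U_{\cD'}\|_\infty\le2\Delta_0|R|$. Otherwise $\|U_\cD-U_{\cD'}\|_\infty\le2\le4|R|/n$. On good datasets, each coordinate of $U_\cD$ is therefore $(2\Delta_0+4/n)$-Lipschitz in the number of differing users. Extend each coordinate by Lemma~\ref{lem:mcshane} and apply $\Pi$. This defines $\cA$ and proves the bound on $S_{\max}$.

On good datasets $\cA(\cD)=U_\cD$, and $F$ varies by at most $2d$ on $\cX$. This gives the risk bound. The event that $\cD$ or $\cD^{(i)}$ is not good has probability at most $2/M^2$, so it adds at most $2\sqrt2/M\le3/M$ to $S_2$ and to $S_\infty$. Outside this event, the outputs differ by $U_\cD-U_{\cD^{(i)}}$, which has $\ell_\infty$-norm at most $2\Delta_0$ because $n\ge2$. Finally, apply \eqref{eq:second} with $R=\{i\}$ to both datasets. This gives $\big(\E|U_\cD-U_{\cD^{(i)}}|_2^2\big)^{1/2}\le8\sqrt{km}/M$.
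\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\cB$ be Algorithm~\ref{alg:base}. If $\Lambda=\Lambda_*$, take $J=1$. Otherwise take $J=1+\lfloor\log_6\Lambda\rfloor$. In the second case $6^{J-1}\le\Lambda$ and $L\le5J$, so the defect is at most $\alpha L^2/400\le\alpha J^2/16$. In both cases Lemma~\ref{lem:base} gives item-level sensitivity $s\le2\alpha\Lambda$.

Since $J\le1+\log_6(1/\alpha)\le1/\alpha^2$, the algorithm uses $k=Jk_0\le65/\alpha^2\le M/4$ items. So Lemma~\ref{lem:bag} applies. The excess risk is at most $\alpha d/2+2d/M^2\le\alpha d$. Moreover,
\[
\frac{\sqrt{km}}{M}=O\Big(\frac1{n\sqrt m\,\alpha}\Big),\qquad
\frac{ks}{M}=O\Big(\frac{\Lambda}{nm\,\alpha}\Big),\qquad
\Gamma=O(\log(nmd)).
\]
These give the bounds on $S_2$, $S_\infty$ and $S_{\max}$. For other $p$, the last inequality of \eqref{eq:holder} and H\"older's inequality for expectations give $S_p\le S_2^{2/p}S_\infty^{1-2/p}$. Since $\Psi_p=\Psi_2^{2/p}\Psi_\infty^{1-2/p}$, the theorem follows.
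\end{proof}

\subsection{Proof of Corollary~\ref{cor:marginal}}
\begin{proof}
Let $n_1=\lfloor n/2\rfloor\ge2$ and
\[
\alpha=\max\Big\{\sqrt{\frac{260}{n_1m}},\ \Big(\frac{\log(nmd)}{n\eps\sqrt m}\Big)^{2/3}\Big\}.
\]
If $\alpha>1/8$, output $0$, whose excess risk is at most $d$. Otherwise, apply Theorem~\ref{thm:upper} with $\Lambda=1$ to the first $n_1$ users. This gives an $\alpha$-accurate point $x$, whose worst-case sensitivity is at most some $\Delta=O\big(\log(nmd)/(n\sqrt m\,\alpha)+1/n\big)$. Let $g$ be the average gradient at $x$ over the items of the next $n_1$ users. Output
\[
\hat x=\Pi(x-g+\zeta),
\]
where $\zeta$ has independent Laplace coordinates of scale $\nu=(2\Delta+2/n_1)/\eps$.

\emph{Privacy.} Replacing a user of the first group moves $x-g$ by at most $2\Delta$ in $\ell_\infty$, by smoothness. Replacing a user of the second group moves it by at most $2/n_1$. Each coordinate of $\hat x$ is thus a clipped Laplace mechanism, and is $(\eps,0)$-DP.

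\emph{Utility.} Let $w=\hat x-x$. As $\Pi$ is the Euclidean projection onto $\cX$, we have $\|w\|_2^2+\ip{g-\zeta}{w}\le0$. The spectral norm of a symmetric matrix is at most its largest row $\ell_1$-norm, so $\nabla F$ is $1$-Lipschitz in $\ell_2$. Hence
\[
F(\hat x)-F(x)\le\ip{\nabla F(x)-g+\zeta}{w}-\tfrac12\|w\|_2^2\le\tfrac12\|\nabla F(x)-g+\zeta\|_2^2.
\]
The second group is independent of $x$, so the right-hand side has expectation at most $d\big(\frac1{2n_1m}+\nu^2\big)$. By the choice of $\alpha$, we have $\nu^2=O\big(\alpha+1/(n\eps)^2\big)$. Adding the excess risk $\alpha d$ of $x$ proves the bound.
\end{proof}

\end{document}
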